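# Batching Similar Coils in Identical Furnaces in O(n log n) Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the special case of coil batching for which Tang, Meng, Chen, and Liu (2016) gave an $O(npr^2)$ dynamic program. There are $n$ coils and $p$ identical furnaces, each holding at most $r$ coils. The mismatching cost between two coils is proportional to the difference in their heat consumption. The objective is the reward of the selected coils less their mismatching costs to the median coils of their furnaces. The earlier result assumes that rewards are agreeable with heat consumption. We remove this assumption and give a deterministic exact algorithm that uses $O(n\log n)$ arithmetic operations and comparisons for all $p$ and $r$. When the coils are unsorted and $p$ and $r$ are part of the input, this bound is optimal in the algebraic computation tree model. For sorted coils, we obtain $O(n\min\{pr,\log n\})$. We also prove that the optimal value is concave in the number of furnaces. The algorithm divides the capacity of a furnace at its median coil, which yields two inverse Monge matrices. A new factorization of these matrices allows products with them to be computed in linear time after preprocessing. These products are used within a merging scheme adapted from Chi and Lian (2026).

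*Keywords:* batch annealing; capacitated $p$-median on a line; outliers; dynamic programming; Monge matrices

## 1. Introduction

Batch annealing is a slow and energy-intensive step in the production of cold rolled steel. Several coils are stacked in a furnace and heated along one temperature curve, which is taken from a designated member of the batch, the median coil. Coils that differ from the median coil are annealed less well. A planner must therefore decide jointly which coils to anneal, how to group them, and which coil to make the median of each group.

Tang et al. (2016) model these decisions and show that the general problem is strongly NP-hard. They also identify a tractable case, common in smaller plants, in which the coils have similar dimensions and the furnaces are identical. Coil $i$ has a reward $F_i$ and a heat consumption $T_i$. Each of the $p$ furnaces holds at most $r$ of the $n$ coils, and annealing coil $i$ with median coil $m$ earns $F_i-\theta|T_i-T_m|$, where $\theta\ge0$. They assume the *agreeable condition* that $T_i\ge T_k$ implies $F_i\ge F_k$. Their Theorem 2 solves this case in $O(npr^2)$ time once the coils are sorted.

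This result has two limitations. First, the running time grows with both the number and the capacity of the furnaces. It is of order $n^2r$ when the total capacity is proportional to $n$. Second, the agreeable condition can fail when the waiting coils belong to orders with different priorities.

In this paper, we solve the same special case with arbitrary real rewards in $O(n\log n)$ time, whatever the values of $p$ and $r$ (Theorem 4). Time is measured in unit-cost arithmetic operations, comparisons, and memory accesses. For unsorted input, the bound matches a worst-case lower bound for algebraic computation trees. We also give an elementary $O(npr)$ algorithm for sorted input (Theorem 2), so the better of our two bounds never exceeds the earlier one. Finally, we show that the marginal value of a furnace is nonincreasing (Theorem 1).

Section 2 discusses earlier work and the lower bound. Section 3 formulates the problem in terms of two matrices. Section 4 derives optimality properties and the elementary algorithm. Section 5 shows how to compute with the two matrices quickly, and Section 6 presents the main algorithm. Conclusions follow in Section 7, and the proofs are collected in the appendix.

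## 2. Related Literature and Problem Complexity

Our problem is a $p$-median problem on a line with unit demands, a uniform capacity, and an individual penalty for each unserved point. We know of no earlier improvement on the bound of Tang et al. (2016) for it. Related work can be grouped by which of these features it allows.

Without capacities or penalties, the problem can be solved in $O(np)$ time on sorted input (Hassin and Tamir 1991). It is a case of finding a shortest path with a prescribed number of edges in a graph with Monge weights; see Grønlund et al. (2017) for a survey. The optimal path weight is convex in the number of edges, and this underlies the Lagrangian algorithms of Bein et al. (1992), Aggarwal et al. (1994), and Schieber (1998). Chi and Lian (2026) recently solved the path problem in $O(n\log n)$ time, given constant-time access to the edge weights. They merge adjacent parts of the graph in pairs and repair the edge count greedily by means of interlacing paths. The scheme in §6 is theirs, and our Lemma 3 is the counterpart of their Lemmas 4.4 and 4.6.

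With penalties but no capacities, the problem is a case of the unimodal-cost median problem of Chen and Xu (2026). Their bound specializes to
$$O\Big(n\log^2 n\cdot\min\big\{p,\ \log n\sqrt{p\log n},\ \log n\cdot 2^{O(\sqrt{\log p\log\log n})}\big\}\Big).$$
For these particular costs, Theorem 4 with $r=n$ improves that bound. Yu and Jin (2026) give polynomial algorithms of higher degree for weighted squared distances with individual penalties and bounds on the total number of retained points.

With capacities, Mirchandani et al. (1996) give polynomial dynamic programs for location models on a line, including models in which only some customers are served. Nielsen and Nock (2014) treat interval clustering with size constraints, and Paul and Williamson (2020) treat capacitated facility location with Monge costs.

The theorem of Chi and Lian does not directly give our bound, because a best batch need not consist of consecutive coils. For example, take $T=(0,0,0,1,2)$, $F=(10,10,10,10,13)$, $\theta=1$, $p=1$, and $r=4$. The rewards are agreeable, and the unique optimal set of coils is $\{1,2,3,5\}$. The value of an interval of coils is thus a maximum over both subsets and medians, and we know of no fast way to evaluate it. We avoid such evaluations through the decomposition in §3 and the factorization in §5. These are the main new ingredients. Section 5 also uses path copying (Sarnak and Tarjan 1986) and range selection (Gagie et al. 2009). Dividing a Monge matrix into blocks of logarithmic size is a known device (e.g., Gawrychowski et al. 2014).

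A lower bound follows from the usual reduction from element distinctness, which Chi and Lian also use for clustering. Given real numbers $T_1,\dots,T_n$, set all $F_i=1$, $\theta=1$, $p=n-1$, and take any $r\ge2$. The optimal value is $n$ exactly when every coil can be annealed with no mismatch, that is, when two of the $T_i$ coincide. Deciding this requires depth $\Omega(n\log n)$ in an algebraic computation tree (Ben-Or 1983). Hence our problem has the same lower bound on unsorted input, even with agreeable rewards.

## 3. Problem Description and Formulation

### 3.1. Assumptions and Notation

A *batch* is a nonempty set $S$ of at most $r$ coils with a median coil $m\in S$. Its value is $\sum_{t\in S}(F_t-\theta|T_t-T_m|)$. A *plan* is a collection of disjoint batches. We seek a plan of maximum total value with at most $p$ batches.

Put $x_i=\theta T_i$, index the coils so that $x_1\le\dots\le x_n$, and set $x_0=x_1$. The sum of the distances from $q$ sorted points to a real center is minimized at the $\lceil q/2\rceil$-th point (cf. Lemma 1 of Tang et al. 2016). A coil with nonpositive reward can therefore be removed from a batch without loss: delete its term and then choose the best center for the remaining coils. Accordingly, we discard coils with negative rewards and assume that $F_i\ge0$ and $1\le p,r\le n$.

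If all rewards are nonnegative and $p\le n$, requiring exactly $p$ batches does not change the optimal value. Any idle furnace can be given an unselected or non-median coil without loss.

For integers $i\le j$, write $[i,j]=\{i,\dots,j\}$ and $(i,j]=\{i+1,\dots,j\}$. Write $y^+=\max\{y,0\}$. A *segment* is a nonempty set of coils $I=(s,e]$. Let $V_I(k)$ be the maximum value of a plan with at most $k$ batches drawn from $I$. Thus $V_I(0)=0$. We omit the subscript when $I=(0,n]$.

### 3.2. Chain Formulation

A batch has at most $\lceil r/2\rceil$ coils up to and including its best median, and at most $\lfloor r/2\rfloor$ coils after it. We can thus replace the shared capacity by two separate capacities, so that the two sides of a batch no longer interact. For $0\le i\le j\le n$, define
$$L(i,j)=\max\Big\{\sum_{t\in S}(F_t+x_t-x_j):\ S\subseteq(i,j],\ |S|\le\lceil r/2\rceil\Big\},\tag{1}$$
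$$R(i,j)=\max\Big\{\sum_{t\in S}(F_t-x_t+x_i):\ S\subseteq(i,j],\ |S|\le\lfloor r/2\rfloor\Big\}.\tag{2}$$
The center is $x_j$ in (1) and $x_i$ in (2). Both values lie between $0$ and $\sum_{t\in(i,j]}F_t$. For $i>j$, set $L(i,j)=R(i,j)=-W(i-j)$, where $W=1+\sum_tF_t$.

A *chain* on $(s,e]$ is a nondecreasing integer sequence $c=(c_h)_{h\in\mathbb Z}$ together with a *window* $[\alpha,\omega]$. Here $\alpha<\omega$ are even, $c_h=s$ for $h\le\alpha$, and $c_h=e$ for $h\ge\omega$. The even terms separate batches, and the odd terms give their centers. The *size* of $c$ is $|c|=(\omega-\alpha)/2$, and its value is
$$\Phi(c)=\sum_hM_h(c_{h-1},c_h),\qquad M_h=\begin{cases}L&h\text{ odd},\\R&h\text{ even}.\end{cases}$$
Shifting all indices by an even number changes neither size nor value. Chains on adjacent segments can be concatenated, and their sizes and values then add.

**Lemma 1.** *For every segment $I$ and $k\ge1$, the maximum value of a chain of size $k$ on $I$ is $V_I(k)$. An optimal plan can be recovered from a maximizing chain in $O(|I|+k)$ time.*

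*Proof.* Given in Appendix A.1.

## 4. Optimality Properties and a Dynamic Program

### 4.1. Optimality Properties

A matrix $M$ is *inverse Monge* if
$$M(i,j)+M(i',j')\ge M(i,j')+M(i',j)\qquad\text{for }i\le i',\ j\le j'.$$
This property is preserved by transposing, by taking submatrices, and by adding constants to rows or columns.

We treat $L$ and $R$ together. Consider *thresholds* $z_0\le\dots\le z_n$, *keys* $u_1,\dots,u_n\ge z_0$, and an integer $a\in[0,n]$. For a set $C$ of indices, form the multiset consisting of the keys $u_t$ with $t\in C$ and unlimited copies of a number $z$. Let $\operatorname{top}_h(C;z)$ be the sum of its $h$ largest members. The associated *selection matrix* has entries
$$M(i,j)=\max_{S\subseteq(i,j],\,|S|\le a}\ \sum_{t\in S}(u_t-z_j)=\operatorname{top}_a((i,j];z_j)-az_j\qquad(i\le j).\tag{3}$$
For $i>j$, it has $M(i,j)=-W(i-j)$, where $W\ge\max_jM(j-1,j)$.

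The matrix $L$ is the selection matrix with $u_t=F_t+x_t$, $z_j=x_j$, and $a=\lceil r/2\rceil$. Moreover, $R(i,j)=M(n-j,n-i)$, where $M$ is the selection matrix with $u_t=F_{n+1-t}-x_{n+1-t}$, $z_j=-x_{n-j}$, and $a=\lfloor r/2\rfloor$.

**Lemma 2.** *Every selection matrix is inverse Monge. Hence so are $L$ and $R$.*

*Proof.* Given in Appendix A.2.

Let $c$ and $d$ be chains on the same segment, with windows $[\alpha,\omega]$ and $[\alpha',\omega']$. Their termwise maximum $c\vee d$ is a chain with window $[\min\{\alpha,\alpha'\},\min\{\omega,\omega'\}]$. Their termwise minimum $c\wedge d$ is a chain with window $[\max\{\alpha,\alpha'\},\max\{\omega,\omega'\}]$. Applying Lemma 2 to each term gives
$$\Phi(c\vee d)+\Phi(c\wedge d)\ge\Phi(c)+\Phi(d),\qquad|c\vee d|+|c\wedge d|=|c|+|d|.\tag{4}$$

**Theorem 1.** *For the problem of §3.1 and every segment $I$, the marginal values $\Delta_I(k)=V_I(k)-V_I(k-1)$, $k\ge1$, are nonnegative and nonincreasing.*

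*Proof.* Given in Appendix A.3.

A chain $c$ on $I$ is *best* if $\Phi(c)=V_I(|c|)$. For a furnace price $\lambda\ge0$, it is *$\lambda$-optimal* if it maximizes $\Phi(c)-\lambda|c|$ over all chains on $I$. Such a chain exists because $V_I(k)$ is constant for $k\ge|I|$, and it is necessarily best.

Let $g$ have window $[\alpha,\omega]$. A chain $f$ on the same segment is *near* $g$ if $g_{h-2}\le f_h\le g_h$ for all $h$, and its window starts at $\alpha$ or $\alpha+2$ and ends at $\omega$ or $\omega+2$. The sizes of $f$ and $g$ then differ by at most one.

**Lemma 3.** *(i) If $g$ is a best chain of size $k\ge2$, then some best chain of size $k-1$ is near $g$.*

*(ii) If $g$ is the concatenation of $\lambda$-optimal chains on $(s,w]$ and $(w,e]$, then some $\lambda$-optimal chain on $(s,e]$ is near $g$.*

*Proof.* Given in Appendix A.4.

### 4.2. An Elementary Dynamic Program

The program of Tang et al. (2016) records both the current load and the final load of a furnace. In (1) and (2), each side of a batch has a fixed number of slots, and an empty slot acts as a coil of zero reward placed at the center. One counter therefore suffices.

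**Slot Algorithm**

*Initialization.* Set $y_0=0$ and $y_j=-\infty$ for $j\in[1,n]$.

*Stages.* Perform a left stage followed by a right stage, $p$ times. Each stage computes, for $j\in[0,n]$ and $1\le h\le a$,
$$G(j,h)=\max\{G(j-1,h),\ G(j-1,h-1)+F_j+\varepsilon x_j,\ G(j,h-1)+\varepsilon x_j\},\tag{5}$$
where the first two terms are omitted if $j=0$.

- A left stage uses $a=\lceil r/2\rceil$, $\varepsilon=1$, and $G(j,0)=\max_{i\le j}y_i$. It then sets $y_j=G(j,a)-ax_j$ for all $j$.
- A right stage uses $a=\lfloor r/2\rfloor$, $\varepsilon=-1$, and $G(j,0)=\max_{i\le j}(y_i+ax_i)$. It then sets $y_j=G(j,a)$ for all $j$.

**Theorem 2.** *For the problem of §3.1 with sorted coils, $y_n=V(k)$ after $2k$ stages. The Slot Algorithm yields $V(1),\dots,V(p)$ and an optimal plan in $O(npr)$ time.*

*Proof.* Given in Appendix A.5.

## 5. Linear-Time Products with Selection Matrices

We now remove the dependence on $r$. For index sets $X$ and $Y$, a *product on $X\times Y$* takes a real vector $y$ and computes either
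$$\max_{i\in X}\{y_i+M(i,j)\}\ \text{ for all }j\in Y,\qquad\text{or}\qquad\max_{j\in Y}\{M(i,j)+y_j\}\ \text{ for all }i\in X,$$
together with maximizing indices.

The SMAWK algorithm (Aggarwal et al. 1987) finds the first maximum in every row, or in every column, of an $m\times m'$ inverse Monge matrix with $O(m+m')$ entry evaluations and other operations. Evaluating (3) by range selection takes logarithmic time, so direct use of SMAWK would lose a logarithmic factor. Instead, we process a whole submatrix of logarithmic side length in logarithmic time.

### 5.1. Preprocessing

Fix a selection matrix $M$, and break ties between keys by index. Let $b=\lceil\log_2(n+1)\rceil$. The *blocks* are the nonempty sets $[qb,(q+1)b-1]\cap[0,n]$ for integers $q$. For $0\le h\le2b$, define
$$A(i,h)=\operatorname{top}_h\big((i,\ b\lfloor i/b\rfloor+b];\,z_0\big),\qquad B(h,j)=\operatorname{top}_h\big((b\lfloor j/b\rfloor,\ j];\,z_j\big).$$
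The table $A$ is needed only for $i$ outside the last block.

Suppose that $i$ lies in an earlier block than $j$. Put $v=b\lfloor i/b\rfloor+b$ and $w=b\lfloor j/b\rfloor$. Then $(i,j]$ consists of two ends $(i,v]$ and $(w,j]$, each with at most $b$ members, and a possibly empty *core* $C=(v,w]$. The core depends only on the two blocks. Define
$$\nu_j=|\{t\in C:u_t>z_j\}|,\qquad\sigma_j=\sum_{t\in C}(u_t-z_j)^+,\qquad K(h)=\operatorname{top}_h(C;z_0).$$

**Lemma 4.** *After $O(n\log n)$ preprocessing time, the following hold.*

*(i) Each entry of $A$ and $B$, and each $M(i,j)$ with $j-i\le b$, is available in constant time.*

*(ii) For any two distinct blocks, the values $\nu_j$ and $\sigma_j$ for all $j$ in the later block can be found in $O(b)$ total time.*

*(iii) If their core satisfies $|C|>a-2b$, the values $K(h)$ for $(a-4b)^+\le h\le a$ can be found in $O(b)$ total time.*

*Proof.* Given in Appendix A.6.

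### 5.2. Factorization

A *tile* is a submatrix whose rows lie in one block and whose columns lie in one block. Suppose that the row block precedes the column block. Call column $j$ *slack* if $\nu_j\le a-2b$, and *tight* otherwise. In a slack column, the capacity does not bind. In a tight column, all but at most $2b$ slots are filled from the core. In either case, only $O(b)$ allocations to each end need to be considered.

Extend $K$ by setting $K(h)=hU$ for $h<0$, where $U$ is the largest of all keys and thresholds.

**Lemma 5.** *In a tile whose row block precedes its column block, slack columns satisfy*
$$M(i,j)=\max_{0\le h\le2b}\{A(i,h)-hz_j\}+\sigma_j+M(w,j),\tag{6}$$
*and tight columns satisfy*
$$M(i,j)=\max_{0\le h,h'\le2b}\{A(i,h)+K(a-h-h')+B(h',j)\}-az_j.\tag{7}$$
*After the preprocessing of Lemma 4, a product on any tile takes $O(b)$ time.*

*Proof.* Given in Appendix A.7.

A second use of SMAWK, at the level of blocks, identifies the tiles that matter.

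**Theorem 3.** *Let $M$ be a selection matrix or the matrix $R$. After $O(n\log n)$ preprocessing time, a product on $X\times Y$ takes $O(e-s+1)$ time for any nonempty intervals $X,Y\subseteq[s,e]\subseteq[0,n]$.*

*Proof.* Given in Appendix A.8.

## 6. Merging Algorithm

It remains to remove the dependence on $p$. We adapt the pairwise merging scheme of Chi and Lian (2026) to chains, in which two different matrices alternate and consecutive terms may coincide. In this version, the matrices are accessed only through the products of Theorem 3.

**Lemma 6.** *Suppose that $L$ and $R$ have been preprocessed. Let $g$ be a chain of size $k\ge2$ on $I$. For each of the four possible windows, a chain of maximum value among those near $g$ with that window can be found, with its value, in $O(|I|+k)$ time.*

*Proof.* Given in Appendix A.9.

Append coils with zero reward at position $x_n$ until $n$ is a power of two. By §3.1, this does not change the optimal value, and these coils can be removed from the final plan. The algorithm maintains a price $\lambda$, a partition of the coils into segments of equal length, and a chain $c^I$ on each segment $I$. Define
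$$E=\sum_I(|c^I|-1).$$

**Merging Algorithm**

*Initialization.* Preprocess $L$ and $R$, and set $\lambda=0$. Make each coil $t$ a segment. Give $p-1$ of these segments the chain $(t-1,t,t,t,t)$ of size two. Give the others the chain $(t-1,t,t)$ of size one.

*Rounds.* While more than one segment remains, perform the following steps.

1. Merge the segments in consecutive pairs. For each pair, concatenate the two chains to obtain $g$. Give the merged segment a chain that maximizes $\Phi(f)-\lambda|f|$ among the chains $f$ near $g$.
2. While $E>p-1$, choose a segment $I$ that minimizes $\Delta_I(|c^I|)$ among those with $|c^I|\ge2$. Set $\lambda=\Delta_I(|c^I|)$, and replace $c^I$ by a best chain whose size is smaller by one.

*Output.* Convert the final chain to a plan by Lemma 1.

In Step 2, Lemmas 3(i) and 6 supply the smaller best chain and hence the marginal value. The marginal values are kept in a heap.

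**Theorem 4.** *Consider $n$ coils with arbitrary real rewards, at most $p$ identical furnaces holding at most $r$ coils each, and mismatching costs $\theta|T_i-T_k|$ with $\theta\ge0$. The Merging Algorithm finds an optimal plan deterministically in $O(n\log n)$ time and space, including the sorting of the coils.*

*Proof.* Given in Appendix A.10.

## 7. Conclusions

For similar coils and identical furnaces, we have reduced the time needed for optimal batching from $O(npr^2)$ to $O(n\log n)$ and removed the agreeable condition. On unsorted input, the new bound is optimal in the worst case for algebraic computation trees. We have also shown that additional furnaces have diminishing returns in this model.

On sorted input, Theorems 2 and 4 give $O(n\min\{pr,\log n\})$. The lower bound does not apply there, and we do not know whether linear time is possible. Our results are worst-case bounds and have not been tested on production data. For the small capacities found in annealing plants, the Slot Algorithm is the easier method to implement.

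## Appendix. Proofs

### A.1. Proof of Lemma 1

Take a chain on $I=(s,e]$ with window $[0,2k]$. For $1\le h\le k$, let $S_h$ be the union of sets attaining $L(c_{2h-2},c_{2h-1})$ and $R(c_{2h-1},c_{2h})$. These sets $S_h$ are disjoint, each has at most $r$ coils, and
$$\Phi(c)=\sum_{h=1}^k\sum_{t\in S_h}\big(F_t-|x_t-x_{c_{2h-1}}|\big).$$
Choosing the best median in each nonempty $S_h$ gives a plan of value at least $\Phi(c)$. Linear-time selection finds all the sets and their medians in $O(|I|+k)$ time.

Conversely, take an optimal plan with $\ell\le k$ batches. If $\ell=0$, any chain will do, since chain values are nonnegative. Otherwise let the batches have centers $\mu_1\le\dots\le\mu_\ell$ and sizes $q_1,\dots,q_\ell$. For $x\le x'$ and $\mu\le\mu'$,
$$|x-\mu|+|x'-\mu'|\le|x-\mu'|+|x'-\mu|.$$
Keeping the centers fixed, we may therefore exchange coils without loss until the first $q_1$ selected coils are assigned to $\mu_1$, the next $q_2$ to $\mu_2$, and so on. This is the nonoverlapping property in Theorem 1 of Tang et al. (2016). It needs no condition on rewards, because the selected set is unchanged.

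Now move the center of group $h$ to its $\lceil q_h/2\rceil$-th coil, and let $c_{2h-1}$ be that coil. Put $c_0=s$, let $c_{2h}$ be the last coil of group $h$ for $1\le h<\ell$, and put $c_h=e$ for $h\ge2\ell$. The two parts of each group are feasible in (1) and (2). With window $[0,2k]$, this chain has value at least $V_I(k)$. ∎

### A.2. Proof of Lemma 2

It suffices to show that $D(j)=M(i,j)-M(i+1,j)$ is nonincreasing in $j$ for each $i<n$. We have $D(j)=W$ for $j\le i$, and $D(i+1)=M(i,i+1)\le W$.

Let $j\ge i+1$. If $a=0$, then $D(j)=0$. Otherwise, let $\tau_j$ be the $a$-th largest member of the multiset formed by the keys in $(i+1,j]$ and unlimited copies of $z_j$. By (3), $D(j)=(u_{i+1}-\tau_j)^+$. Increasing $j$ adds a key and does not decrease $z_j$. Thus $\tau_j$ is nondecreasing, and $D$ is nonincreasing.

Finally, $R$ is obtained from a selection matrix by transposing and reversing both index orders. This preserves the inverse Monge property. ∎

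### A.3. Proof of Theorem 1

The function $V_I$ is nondecreasing by definition. Each batch has value at most $V_I(1)$, so $V_I(2)\le2V_I(1)$.

For $k\ge2$, take best chains $c$ and $d$ with windows $[0,2k+2]$ and $[2,2k]$. Their sizes are $k+1$ and $k-1$. The chains $c\vee d$ and $c\wedge d$ have windows $[0,2k]$ and $[2,2k+2]$, so both have size $k$. Lemma 1 and (4) give $2V_I(k)\ge V_I(k+1)+V_I(k-1)$. ∎

### A.4. Proof of Lemma 3

Let $g$ have window $[\alpha,\omega]$, and define its shift $g^-$ by $g^-_h=g_{h-2}$, with window $[\alpha+2,\omega+2]$. For any chain $f$ on the same segment, put
$$f'=f\vee g^-,\qquad f''=f'\wedge g.$$
Then $g^-\le f''\le g$. If the window of $f$ starts at $\alpha_f$, that of $f''$ starts at $\max\{\alpha,\min\{\alpha_f,\alpha+2\}\}$, which is $\alpha$ or $\alpha+2$. The same calculation applies to the end of the window. Hence $f''$ is near $g$.

(i) Shift $g$ to have window $[0,2k]$, and let $f$ be a best chain with window $[2,2k]$. Both $f\wedge g^-$ and $f'\vee g$ have size $k$, so their values are at most $\Phi(g)=\Phi(g^-)$. Two applications of (4) give $\Phi(f'')\ge\Phi(f')\ge\Phi(f)$. The chain $f''$ has window $[2,2k]$, so it is a best chain of size $k-1$.

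(ii) Write $\Psi(c)=\Phi(c)-\lambda|c|$. The inequality in (4) also holds for $\Psi$. Since $s<w<e$, a chain that equals $w$ at an even index splits there into chains on $(s,w]$ and $(w,e]$. Its $\Psi$-value is therefore at most $\Psi(g)$.

Shift $g$ so that its two parts meet at index $0$. Take a $\lambda$-optimal chain $f$ on $(s,e]$, and shift it so that $f_0\le w\le f_2$. Then $(f\wedge g^-)_2=w$, so (4) gives $\Psi(f')\ge\Psi(f)$. Also $f'_0=\max\{f_0,g_{-2}\}\le w$, so $(f'\vee g)_0=w$. A second application of (4) gives $\Psi(f'')\ge\Psi(f')$. Thus $f''$ is $\lambda$-optimal. ∎

### A.5. Proof of Theorem 2

The three terms in (5) skip coil $j$, put coil $j$ in a slot, and place an empty slot at position $j$, respectively. Unrolling the recursion shows that $G(j,a)$ is a maximum over a start $i\le j$, a set $S\subseteq(i,j]$ with $|S|\le a$, and $a-|S|$ empty-slot positions in $[i,j]$, with repetition allowed.

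In a left stage, the best position for every empty slot is $j$. The new $y_j$ is therefore the maximum of
$$y_i+\sum_{t\in S}(F_t+x_t)+(a-|S|)x_j-ax_j,$$
which is $\max_{i\le j}\{y_i+L(i,j)\}$. In a right stage, the best position is $i$. The new $y_j$ is the maximum of
$$y_i+ax_i+\sum_{t\in S}(F_t-x_t)-(a-|S|)x_i,$$
which is $\max_{i\le j}\{y_i+R(i,j)\}$.

By Lemma 1, $y_n=V(k)$ after $2k$ stages. Each stage takes $O(nr)$ time, and backtracking gives a maximizing chain. ∎

### A.6. Proof of Lemma 4

(i) Sort the keys in each interval $(qb,(q+1)b]\cap(0,n]$. One scan of such a sorted list gives a row of $A$ or a column of $B$ in $O(b)$ time.

The entries of $M$ with $i>j$ have an explicit formula. For the others, let $j$ increase and maintain the keys in $((j-b)^+,j]$ in sorted order, at a cost of $O(b)$ per step. For each $j$, copy the keys exceeding $z_j$ to a doubly linked list. Mark the largest $a$ of them, or all of them if there are fewer. Maintain the sum of $u_t-z_j$ over the marked keys and a pointer to the largest unmarked key. Now delete the keys in increasing order of index. When a marked key is deleted, mark the largest unmarked key, if there is one. Each deletion takes constant time, and the successive sums give $M(i,j)$ for $(j-b)^+\le i\le j$. The total time is $O(nb)$.

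*Range queries.* Parts (ii) and (iii) use the following standard structure. Take a balanced binary tree whose leaves are the $n$ keys in sorted order. In version $t$ of the tree, each node stores the number and sum of the keys below it that have index at most $t$. Consecutive versions differ along one path, so path copying builds all versions in $O(n\log n)$ time. Descend in versions $v$ and $w$ simultaneously and subtract their entries. In $O(\log n)$ time, this gives for $C=(v,w]$ either of the following:

- the number and sum of its keys that exceed a given value;
- its $h$-th largest key and the sum of its $h$ largest keys, for $1\le h\le|C|$.

(ii) For a block $J$, let $z'$ and $z''$ be its first and last thresholds, and put $N_J=\{t:z'<u_t\le z''\}$. Since the thresholds are nondecreasing, the sets $N_J$ are pairwise disjoint. They can be constructed by one binary search per key. Order $N_J$ by index. For every prefix of this list and every $j\in J$, store the number and sum of the keys in the prefix that exceed $z_j$. Over all blocks, this takes $O(nb)$ time.

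Now let $J$ be the later block of a query. Core keys that are at most $z'$ contribute to no $\nu_j$ or $\sigma_j$. Core keys above $z''$ contribute for every $j\in J$, and one range query gives their number and sum. The remaining core keys form a contiguous part of the list $N_J$. Two binary searches locate it, and subtracting two stored vectors gives its contribution for every $j$. We thus know $\nu_j$ and the sum of the core keys above $z_j$. Subtracting $\nu_jz_j$ from that sum gives $\sigma_j$. The time is $O(b+\log n)=O(b)$.

(iii) Put $d=b\max\{1,\lfloor a/b\rfloor-2\}$. Then $d\ge a/4$: if $a<4b$, use $d\ge b$, and otherwise use $d\ge a-3b$. Call the nonempty sets $(qd,(q+1)d]\cap(0,n]$ *groups*. We store two kinds of sorted collections.

First, for every prefix and every suffix of each group, store a balanced search tree of its keys. Successive insertions with path copying build these trees in $O(n\log n)$ time.

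Second, build a balanced binary tree whose leaves are the groups in order. Each node represents a sequence of groups. For every prefix and suffix of that sequence, store a sorted array of its $a$ largest keys, or all its keys if there are fewer. There are $O((n/d+1)\log n)$ arrays. Once each group is sorted, each array is obtained from the preceding one by a truncated merge in $O(a+1)$ time. Since $a\le4d$ and $a\le n$, the total is $O(n\log n)$.

Suppose that $|C|>a-2b$. Then $[v,w]$ contains a multiple of $d$. Indeed, either $d=b$ and $v$ is such a multiple, or $d\le a-2b<w-v$. Hence $C$ is the disjoint union of a suffix of a group, a run of whole groups, and a prefix of a group, any of which may be empty. A nonempty run is either a single leaf or splits, at the lowest common ancestor of its ends, into a suffix of one child and a prefix of the other. In $O(\log n)$ time, we therefore find at most four disjoint sorted collections of core keys. Together they contain the $\min\{a,|C|\}$ largest core keys.

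Let $h_0=(a-4b)^+$, so that $h_0\le|C|$. If $h_0>0$, a range query gives the $h_0$-th largest core key and the sum of the $h_0$ largest. This sum is $K(h_0)$, because all keys are at least $z_0$. In each collection, locate the first key that follows the $h_0$-th largest in decreasing order. If $h_0=0$, start at the top of each collection with $K(0)=0$.

Merge the collections from these positions for $a-h_0\le4b$ steps. This produces the successive increments of $K$. If the keys run out, the remaining increments equal $z_0$. Reading $O(b)$ consecutive keys from a balanced search tree takes $O(b+\log n)$ time with a stack. The query therefore takes $O(b)$ time. ∎

### A.7. Proof of Lemma 5

*Slack columns.* At most $\nu_j+2b\le a$ keys in $(i,j]$ exceed $z_j$. Hence $M(i,j)=\sum_{t\in(i,j]}(u_t-z_j)^+$. Since $z_0\le z_j$, the part of this sum over $(i,v]$ is $\max_h\{A(i,h)-hz_j\}$. The part over $C$ is $\sigma_j$. The part over $(w,j]$ is $M(w,j)$, because $a\ge2b$. This proves (6).

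*Tight columns.* Let $Z$ be the multiset of the keys in $(i,j]$ and unlimited copies of $z_j$. By (3), we must show that the maximum in (7) equals the sum $\Sigma$ of the $a$ largest members of $Z$.

Fix $h$ and $h'$. Replacing copies of $z_0$ by copies of $z_j$ does not decrease a sum. If $h+h'\le a$, the expression in braces is therefore at most a sum of $a$ members of $Z$. If $h+h'>a$, then $A(i,h)+B(h',j)$ is at most a sum of $h+h'$ members of $Z$. Each member is at most $U$, and the term $K(a-h-h')$ subtracts $U$ for each of the $h+h'-a$ surplus members. In both cases, the expression is at most $\Sigma$.

For the reverse inequality, choose $a$ largest members of $Z$. If a copy of $z_j$ is chosen, then so are all $\nu_j>a-2b$ core keys above $z_j$. If no copy is chosen, then at most $2b$ chosen members lie outside the core. In either case, at least $a-2b$ chosen members are core keys. Let $h$ count the chosen keys in $(i,v]$. Let $h'$ count the chosen keys in $(w,j]$ together with the chosen copies of $z_j$. Then $h+h'\le\min\{a,2b\}$, and
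$$\Sigma\le A(i,h)+K(a-h-h')+B(h',j).$$
This proves (7).

*Products.* If the row block does not precede the column block, Lemma 4(i) gives each entry in constant time, and SMAWK applies directly.

Otherwise, classify the columns by Lemma 4(ii). If a tight column exists, then $|C|>a-2b$, so Lemma 4(iii) supplies all the required values of $K$ at nonnegative arguments. Apart from terms that depend only on $j$, formulas (6) and (7) express the slack and tight parts of the tile as max-plus products of two and three matrices. Each factor has $O(b)$ rows and columns and constant-time entries. Each is also inverse Monge, possibly after reversing its rows, for the following reasons.

- The difference $A(i,h)-A(i,h-1)$ is the $h$-th largest member of a multiset that shrinks as $i$ increases within a block. It is nonincreasing in $i$.
- The difference $B(h,j)-B(h-1,j)$ is nondecreasing in $j$ within a block, because keys are added and $z_j$ does not decrease.
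- For the matrix $(-hz_j)$, the difference between consecutive rows is $-z_j$, which is nonincreasing in $j$.
- The function $K$ is concave on the integers, since its increments are $U$ up to argument $0$, then the core keys in decreasing order, then $z_0$. Thus the difference between consecutive rows of $(K(a-h-h'))$ is monotone in $h'$.

Apply SMAWK to the factors one after another, in the order required by the direction of the product. This takes $O(b)$ time, and composing the maximizing indices gives maximizers for the tile. The results for the slack and tight columns are combined in a further $O(b)$ time. ∎

### A.8. Proof of Theorem 3

A product with $R$ is a product in the other direction with a selection matrix, on reflected intervals. It therefore suffices to treat a selection matrix $M$. We describe maximization over the rows. The other direction is symmetric, since Lemma 5 covers both.

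If $e-s\le b$, use Lemma 4(i) and SMAWK. Otherwise, cut $X$ and $Y$ at the block boundaries into consecutive pieces $X_1,\dots,X_P$ and $Y_1,\dots,Y_Q$. Then $P+Q=O((e-s)/b)$. Define
$$H(q,j)=\max_{i\in X_q}\{y_i+M(i,j)\}.$$
By Lemma 5, an entry of $H$ can be evaluated in $O(b)$ time.

The matrix $H$ is inverse Monge. To see this, take $q<q'$ and $j<j'$. Let $i\in X_q$ attain $H(q,j')$, and let $i'\in X_{q'}$ attain $H(q',j)$. Since $i<i'$, Lemma 2 gives
$$H(q,j')+H(q',j)\le y_i+M(i,j)+y_{i'}+M(i',j')\le H(q,j)+H(q',j').$$
Consequently, the smallest maximizing row $q(j)$ of column $j$ is nondecreasing in $j$.

Run SMAWK on the columns of $H$ that are first or last in some $Y_\ell$. This takes $O((P+Q)b)$ time. For every $j\in Y_\ell$, we then know that
$$q(\min Y_\ell)\le q(j)\le q(\max Y_\ell).$$
Compute the products on the tiles $X_q\times Y_\ell$ for $q$ in this range, and keep the best result for each $j$. By monotonicity, there are at most $P+Q$ such tiles in total. The overall time is $O((P+Q)b)=O(e-s)$. ∎

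### A.9. Proof of Lemma 6

Let $I=(s,e]$, and fix one of the four windows $[\alpha',\omega']$. Since $k\ge2$, we have $\alpha'<\omega'$. The conditions $g_{h-2}\le f_h\le g_h$ hold automatically for $h\le\alpha'$ and for $h\ge\omega'$.

Put $X_{\alpha'}=\{s\}$, and put $X_h=[g_{h-2},g_h]$ for $\alpha'<h\le\omega'$. Starting from $D_{\alpha'}(s)=0$, compute
$$D_h(j)=\max_{i\in X_{h-1}}\{D_{h-1}(i)+M_h(i,j)\},\qquad j\in X_h.$$

We claim that every maximizer satisfies $i\le j$. Suppose this holds at all earlier stages. Each $D_{h-1}(i)$ is then the value of a nondecreasing partial sequence, so it lies between $0$ and $\sum_tF_t<W$. A choice $i>j$ gives a negative value. The choice $i=\min X_{h-1}$ satisfies $i\le j$ and gives a nonnegative value. This proves the claim by induction.

Hence $D_{\omega'}(e)$ is the required maximum, and backtracking gives the chain. Both $X_{h-1}$ and $X_h$ lie in $[g_{h-3},g_h]$. By Theorem 3, stage $h$ takes $O(g_h-g_{h-3}+1)$ time. These bounds sum to $O(|I|+k)$. ∎

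### A.10. Proof of Theorem 4

We show that the following statements hold initially and after every round.

(a) We have $\lambda\ge0$, and every $c^I$ is $\lambda$-optimal.

(b) We have $E=p-1$.

(c) Every segment satisfies $|c^I|+1\le3|I|$.

Initially, the chain on $\{t\}$ has value $F_t$, which is the largest possible. Thus (a) holds with $\lambda=0$, and (b) and (c) hold by construction.

Consider a round that produces $m$ segments, each of length $n/m$. Step 1 preserves (a) by Lemma 3(ii). Two chains of sizes $k$ and $k'$ are replaced by one of size between $k+k'-1$ and $k+k'+1$. This preserves (c), and after Step 1,
$$p-1\le E\le p-1+2m.$$
Whenever $E>p-1$, some chain has size at least two. Step 2 is therefore well defined. It restores (b) in at most $2m$ iterations and preserves (c).

To check (a) during Step 2, note that by Theorem 1 a best chain of size $k$ on $I$ is $\lambda$-optimal exactly when
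$$\Delta_I(k+1)\le\lambda\qquad\text{and, if }k\ge2,\qquad\lambda\le\Delta_I(k).\tag{8}$$
Suppose that an iteration chooses a segment $I$ whose chain has size $k$, and sets the price to $\lambda'=\Delta_I(k)$. By (8), $\lambda'\ge\lambda$. For every other segment, the first inequality in (8) remains true because the price has not fallen. The second holds because $\lambda'$ is the smallest eligible marginal value. On $I$, the new chain has size $k-1$, and $\Delta_I(k)=\lambda'\le\Delta_I(k-1)$ by Theorem 1. Thus (a) is preserved.

When one segment remains, (b) shows that its chain has size $p$, and (a) shows that the chain is best. Lemma 1 then gives an optimal plan.

It remains to bound the time. Sorting and preprocessing take $O(n\log n)$. In a round that produces $m$ segments, Lemma 6 is used $m$ times in Step 1, at most $m$ times to initialize the heap, and at most once after each of the at most $2m$ iterations of Step 2. By (c), each use takes $O(n/m)$ time. The heap operations take $O(m\log(2m))$ time. The round therefore takes $O(n+m\log(2m))$ time. Summing over $m=n/2,n/4,\dots,1$ gives $O(n\log n)$, which also bounds the space used. ∎
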